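# Privacy-Preserving Federated Learning Under Moment Bounds on Gradient Divergence: Sharp Minimax Analysis and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with a curious server, each mobile terminal (MT) perturbs its uploads according to its own privacy budget. Wei et al. bounded the resulting training loss when the local gradients are close to the global gradient on average. Their bound grows with the number of rounds and is dominated by the most private MTs. We determine the best achievable loss for arbitrary dataset sizes, unequal budgets and any separable convex constraint on the gradient divergences, including mean-square, higher-moment and uniform bounds. The answer is given by a one-parameter family of convex programs. An accelerated multiscale algorithm attains it. A matching lower bound holds for all interactive protocols that obey the same moments-accountant budgets, when these budgets are at most one. The two bounds differ only by absolute constant factors in the loss and in the budgets, with no logarithm or condition number. The rate has several polynomial regimes and an exponential one, and it can lie far below the known worst-case optimal rate. We also show that general $(\epsilon,\delta)$-private protocols can outperform all moments-accountant protocols by a factor almost linear in the dimension.

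**Index Terms.** Federated learning, differential privacy, gradient divergence, minimax rate.

## 1 Introduction

FL trains a model on data that remain at the MTs. The uploads still carry information about those data, so an MT that distrusts the server has to randomize them. MTs differ in how much data they hold, how much privacy they require and how representative their data are. All three affect the accuracy that can be reached.

The work in [1] analyzed noisy federated gradient descent for convex, $L$-smooth losses under a Polyak–Łojasiewicz (PL) condition with parameter $\mu$ and a bound on the average gradient divergence. With $U$ fully participating MTs, $n$ records per MT, gradient bound $C$ and step size $1/L$, its main convergence result [1, Theorem 2] bounds the excess loss after $T$ rounds by

$$
\Big(1-\frac{\mu}{L}\Big)^{T}\big(F(w^0)-F^*\big)+O\Big(\frac{C^2T}{\mu n^2U}\sum_{i=1}^U\frac{\ln(1/\delta_i)}{\epsilon_i^2}\Big).\tag{1}
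$$

The dimension $d$ is absent because the derivation uses the per-coordinate variance as the second moment of the whole noise vector. It must be restored in any comparison.

The work in [2] obtained the rate $C^2d\ln(1/\delta)/(\mu Un^2\epsilon^2)$, up to logarithms, for strongly convex losses and equal budgets. This rate is nearly optimal when nothing is known about the similarity of the MTs. PL losses and population risk were treated in [3] and [4]. The work in [5] allowed unequal budgets and derived an upper bound that trades selection bias against noise. A similar tradeoff appears without privacy in [6]. Minimax results for unequal clients were given in [7], [8] under a common statistical model, and in [9] for transfer learning in mean estimation and regression. For locally private mean estimation, [10] found the rates under moment assumptions, and [11] found an exponentially small error when all users know the parameter. These results do not determine the optimal loss under the assumptions of [1].

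Our contributions are the following.

- We replace (1) by a bound that is nonincreasing in $T$ and has an accelerated transient. It holds under any separable convex constraint on the divergences, and also for $\mu=0$ (Theorem 2).
- We prove a matching lower bound for moments-accountant protocols with arbitrary messages and any number of rounds. It extends to $(\epsilon_i,\delta_i)$-privacy for small $\delta_i$ (Theorem 3).
- We show that a restriction on $\delta_i$ is necessary. Without it, the moments accountant can lose a factor $d/\mathrm{polylog}(d)$ (Theorem 4).
- We evaluate the rate in closed form. A shifted harmonic mean replaces the sum in (1), and for equal MTs the rate can be polynomially or exponentially smaller than that of [2] (Corollaries 1 and 2).

Several tools come from earlier work. The duality between estimators and hardest subproblems follows [12]. Lipschitz extensions with shrinking slope were used for private optimization in [13]. Increasing regularization comes from [14], and recovery from wrong decisions by a biased random walk comes from [15].

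Section 2 fixes the model. Section 3 presents the algorithm and its privacy guarantee. Section 4 states the performance bounds, Section 5 evaluates them, and Section 6 concludes.

**Table 1. Main notation**

| Symbol | Meaning |
|---|---|
| $U,\ T,\ d$ | Numbers of MTs, rounds and model parameters |
| $n_i,\ p_i,\ \rho_i$ | Dataset size, objective weight and privacy budget of MT $i$ |
| $\Delta_i=C/n_i$ | Half the sensitivity of the local gradient |
| $\varphi_i$ | Divergence penalty of MT $i$ |
| $I(r),\ \Psi(c)$ | Information profile (2) and rate function (5) |
| $\lesssim,\ \asymp$ | Comparison up to absolute constants |

## 2 Preliminaries

### 2.1 Federated Learning

MT $i$ holds a dataset $\mathcal D_i$ of $n_i$ records and has the loss $F_i(w)=n_i^{-1}\sum_{x\in\mathcal D_i}f(w;x)$ on $\mathbb R^d$. The goal is to minimize $F=\sum_ip_iF_i$, where the weights $p_i>0$ sum to one. We write $F^*=\min F$.

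**Assumption 1.** The following hold with public parameters.

1. Each $F_i$ is convex and $L$-smooth.
2. $F$ has a minimizer within distance $D$ of the initial point $w^0$, and $\|\nabla F\|^2\ge2\mu(F-F^*)$ with $0\le\mu\le L$.
3. For all $w,x,x'$, we have $\|\nabla f(w;x)-\nabla f(w;x')\|\le2C$ and $\|\nabla f(w^0;x)\|\le C$.
4. For all $w$, we have $\sum_i\varphi_i(\|\nabla F_i(w)-\nabla F(w)\|)\le1$. Each $\varphi_i:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi_i(0)=0$.

Condition 3 holds if clipping at level $C$ is never active, which the convergence proof in [1] presupposes. It bounds every divergence by $2C$, so **we always set $\varphi_i(z)=\infty$ for $z>2C$**.

The choice $\varphi_i(z)=p_iz^2/\zeta^2$ on $[0,2C]$ is the mean-square condition used in the proof in [1]. Other powers give other moments, and penalties with values in $\{0,\infty\}$ give uniform bounds. Under a moment condition, the server does not know which MTs are atypical.

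We often use $\varphi_i(\sigma z)\le\sigma\varphi_i(z)$ for $\sigma\in[0,1]$. For $\mu>0$, the PL condition implies $F(w)-F^*\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$ [16]. Hence $\|\nabla F(w)\|\ge\mu\operatorname{dist}(w,\arg\min F)$, and $D=C/\mu$ is always valid.

### 2.2 Threat Model

The server follows the protocol and sees the whole transcript $Z$, including the public randomness and the output $\hat w$. A protocol may use any finite number of rounds, any scheduling rule and any messages. A message of MT $i$ depends only on $\mathcal D_i$, its private randomness and the earlier transcript.

Privacy is required for all datasets. Accuracy is required only for datasets that satisfy Assumption 1.

### 2.3 Local Differential Privacy

**Definition 1.** Let $P,P'$ be the laws of $Z$ on two inputs that differ in one record of MT $i$. A protocol is *$\rho$-private* if the Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\rho_i$ for all $\alpha>1$, all $i$ and all such inputs. It satisfies *$(\epsilon_i,\delta_i)$-local differential privacy (LDP)* if always $P(E)\le e^{\epsilon_i}P'(E)+\delta_i$.

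The first notion is zero-concentrated differential privacy [17]. It is the quadratic bound on log-moments that [1] uses with the moments accountant [18]. We need the following facts from [17].

- Gaussian noise of variance $\sigma^2$ on a query of sensitivity $s$ costs $s^2/(2\sigma^2)$.
- Costs add under adaptive composition.
- Changing $k$ records multiplies the cost by at most $k^2$.
- A cost of $\rho$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy.

In particular, $\rho_i=\epsilon_i^2/(4\ln(1/\delta_i)+4\epsilon_i)$ guarantees $(\epsilon_i,\delta_i)$-LDP. To protect an entire local dataset, regard it as one record and take $n_i=1$.

## 3 Privacy Analysis

We first decide how the MTs should be weighted and truncated when the global gradient has size $r$. We then divide the budgets among the values of $r$, state the algorithm and calibrate its noise.

### 3.1 Information Profile and Budget Allocation

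For $r>0$, $a\ge0$ and $q\in[0,1]$, let

$$\Phi_i^r(a,q)=q\,\varphi_i(|a/q-r|)+(1-q)\,\varphi_i(r).$$

Here $0\cdot\infty=0$, and $q=0$ is allowed only with $a=0$. This is the expected penalty of an MT whose gradient is $a/q$ with probability $q$ and zero otherwise, when the global gradient is $r$. Define

$$
I(r)=\min\Big\{\sum_i\rho_i\Big(q_i^2+\frac{a_i^2}{\Delta_i^2}\Big):\ \sum_ip_ia_i=r,\ \ \sum_i\Phi_i^r(a_i,q_i)\le1\Big\}.\tag{2}
$$

The feasible set is compact and contains the point $a_i=r$, $q_i=1$. It is convex because the perspective of a convex function is convex. Also $0<I(r)<\infty$.

A *design at radius $r$* consists of a probability vector $\lambda$ and thresholds $\tau_i\in[r,\infty]$. Put $S_i=2\tau_i$ if $\tau_i<\infty$, and $S_i=\Delta_i$ otherwise. The bias of the design and its variance under budgets $\rho'$ are

$$
B=\inf_{\alpha\in\mathbb R}\ \sup_b\sum_i\big(|\lambda_i-\alpha p_i|+4\lambda_i\mathbf 1\{b_i>\tau_i\}\big)b_i,\qquad V(\rho')=\sum_{i:\lambda_i>0}\frac{\lambda_i^2S_i^2}{\rho_i'}.
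$$

The supremum runs over *admissible* vectors, meaning $b\ge0$ and $\sum_i\varphi_i(b_i)\le1$.

**Lemma 1.** At every radius $r$ there is a design with $B\le34r$ and $V(\rho)\le64r^2/I(r)$.

*Proof.* See Appendix A. ∎

An equal division of the budgets among the radii would lose a logarithmic factor. The next lemma avoids this loss.

**Lemma 2.** Let $M>0$ and $u_k=2^ku_0$. Suppose that $I(u_k)\ge4M(k+1)$ for $0\le k\le\bar k$. Then there are budgets $\rho^k$ with $\sum_k\rho_i^k\le\rho_i$, and designs $(\lambda^k,\tau^k)$ at the radii $u_k$, such that $B\le34u_k$ and $V(\rho^k)\le2^{13}u_k^2/M$.

*Proof.* See Appendix B. ∎

### 3.2 Multiscale Algorithm

A clipped gradient need not be the gradient of a convex function. We therefore truncate the loss itself, using the Lipschitz envelope

$$g^{[b]}(w)=\inf_v\{g(v)+b\|w-v\|\}.$$

**Lemma 3.** Let $g$ be convex and $L$-smooth, and suppose that $\|\nabla g(z)\|\le b$ for some $z$. Then $g^{[b]}$ is convex, $b$-Lipschitz and $L$-smooth. It has the same value and gradient as $g$ at every such $z$.

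*Proof.* The envelope lies between $g$ and the tangent plane of $g$ at $z$. This gives finiteness and the last claim. Convexity and the Lipschitz bound are standard for infimal convolutions. Since $g^{[b]}(w)=\inf_y\{g(w-y)+b\|y\|\}$, the function $g^{[b]}-\frac L2\|\cdot\|^2$ is an infimum of concave functions and is thus concave. A convex function with this property is $L$-smooth. ∎

The inner solver is the accelerated method AC-SA [19, Proposition 9]. Consider an $m$-strongly convex, $L'$-smooth function on a closed convex set, with unbiased gradient estimates of variance at most $\sigma^2$. If AC-SA starts within distance $s$ of the minimizer, then after $N$ queries it returns a feasible point with expected suboptimality at most

$$c_0\big(L's^2/N^2+\sigma^2/(mN)\big),\tag{3}$$

where $c_0\ge1$ is an absolute constant.

Fix $\gamma=2^{-15}$, $M_0=2^{101}c_0$ and $c_1=\ln2/(64M_0)$. Let $c_2$ be the absolute constant from Appendix C, and set

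$$
u_0=2\sup_{0<r\le R}re^{-c_1I(r)/d},\qquad \hat r=\max\Big\{\frac{34u_0}{\gamma},\ \frac{c_2^2LD}{T^2}e^{-T\sqrt{\mu/L}/c_2}\Big\},
$$

where $R=\min\{C,LD\}$. If $u_0>R$, the algorithm returns $w^0$. Otherwise it applies Lemma 2 with $M=M_0d$ to all $u_k\le LD$. Appendix C verifies the hypothesis of the lemma.

The following schedule does not depend on the data.

- Let $\bar s_t=2^8\,16^{-t}D$, and let $t_1$ be the first $t\ge0$ with $2^{-14}\mu\bar s_t<\hat r$.
- Let $m_t=2^{-14}\mu$ for $t<t_1$, and $m_t=128^{t-t_1}\hat r/\bar s_{t_1}$ for $t\ge t_1$.
- Let $t_2$ be the first $t\ge t_1$ with $m_t\ge L$.
- For $t<t_2$, let $N_t=\lceil\sqrt{M_0L/m_t}\rceil$, and let $k(t)$ be the largest $k$ with $34u_k\le\gamma m_t\bar s_t$.

For $t<t_2$, the products $m_t\bar s_t$ lie in $[\hat r,2^8LD]$, so $u_0\le u_{k(t)}\le LD$. They decrease by a factor 16 before $t_1$ and increase by a factor 8 from $t_1$ on. Each level $k$ is therefore used at most twice.

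**Algorithm 1.** Set $w_0=w^0$ and $s_0=\bar s_0$. For each stage $t=0,\dots,t_2-1$, put $k=k(t)$ and $r_t=m_ts_t$, and perform the following steps.

1. *Truncation.* If $\tau_i^k=\infty$, MT $i$ sets $G_i=F_i$. Otherwise it sets $G_i=F_i^{[b]}$ with $b=2\tau_i^kr_t/u_k$, or $G_i=0$ if $\|\nabla F_i\|>b$ everywhere.
2. *Training.* Starting from $w_t$, the server runs $N_t$ steps of AC-SA on
$$\Theta(v)=\sum_i\lambda_i^kG_i(v)+\tfrac{m_t}2\|v-w_t\|^2,\qquad\|v-w_t\|\le s_t.$$
Each MT with $\lambda_i^k>0$ answers a query $v$ with $\nabla G_i(v)+\mathcal N(0,\sigma_{i,t}^2\mathbf I)$. Call the result $v_t$.
3. *Radius update.* If $\|v_t-w_t\|\le7s_t/16$, the server accepts and sets $w_{t+1}=v_t$, $s_{t+1}=\max\{s_t/32,\bar s_{t+1}\}$. Otherwise it rejects and sets $w_{t+1}=w_t$, $s_{t+1}=32s_t$.

The output is $\hat w=w_{t_2}$. On datasets that violate Assumption 1, an undefined envelope gradient is replaced by zero.

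### 3.3 Noise Calculation

**Theorem 1.** Algorithm 1 is $\rho$-private with

$$\sigma_{i,t}^2=\frac{4N_t}{\rho_i^k}\Big(\frac{S_i^kr_t}{u_k}\Big)^2,\qquad k=k(t).\tag{4}$$

*Proof.* The radius $r_t\ge u_k$ is a function of the earlier transcript. An untruncated gradient has sensitivity at most $2\Delta_i$, and a truncated gradient has norm at most $2\tau_i^kr_t/u_k$. In both cases the sensitivity is at most $2S_i^kr_t/u_k$. One answer thus costs at most $\rho_i^k/(2N_t)$, and one stage at most $\rho_i^k/2$. Since each level is used at most twice, the total is at most $\rho_i$. ∎

## 4 Performance Analysis

Let $h(r)=\min\{rD,r^2/\mu\}$, with $h(r)=rD$ when $\mu=0$. The rate function is

$$\Psi(c)=\sup_{0<r\le R}h(r)\exp\big(-c\,I(r)/d\big).\tag{5}$$

### 4.1 Convergence Bound

**Theorem 2.** Under Assumption 1, for every $T\ge1$, Algorithm 1 with the noise (4) uses at most $T$ rounds and satisfies

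$$\mathbb E F(\hat w)-F^*\ \lesssim\ \frac{LD^2}{T^2}\exp\Big(-\frac{T}{c_2}\sqrt{\frac\mu L}\Big)+\Psi(c_1).$$

*Proof.* See Appendix C. ∎

In contrast to (1), the privacy term does not depend on $T$. The transient decays on the time scale $\sqrt{L/\mu}$ instead of $L/\mu$.

### 4.2 Matching Lower Bound

**Theorem 3.** Let $d\ge2$, $\rho_i\le1$ and $0<r\le R$, and let $(a,q)$ attain $I(r)$. Consider the loss $f(w;x)=\frac m2\|w\|^2-\langle x,w\rangle$ with $\|x\|\le C$, $m=\max\{\mu,r/D\}$ and $w^0=0$. Suppose that a protocol satisfies one of the following.

- **(a)** It is $\rho$-private.
- **(b)** It satisfies $(\epsilon_i,\delta_i)$-LDP with $\epsilon_i^2=\rho_i$ and $\delta_i\le\epsilon_ie^{-\epsilon_ia_i/\Delta_i}/(200n_{\rm tot}^2)$, where $n_{\rm tot}=\sum_in_i$.

Then, on some datasets that satisfy Assumption 1,

$$\mathbb EF(\hat w)-F^*\gtrsim h(r)\exp\big(-328\,I(r)/d\big).$$

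*Proof.* See Appendix D. ∎

Thus, for $d\ge2$ and $\rho_i\le1$, the minimax excess loss $\mathcal E^*$ of $\rho$-private protocols under Assumption 1 satisfies

$$\boxed{\ \Psi(328)\ \lesssim\ \mathcal E^*\ \lesssim\ \Psi(c_1).\ }$$

Multiplying all budgets by a constant multiplies $I$ by the same constant. The two sides are therefore the same function, evaluated at budgets that differ by an absolute factor.

Where (b) applies, the bounds for $(\epsilon_i,\delta_i)$-LDP match up to factors $O(\ln(1/\delta_i))$ in the budgets. For example, if $n_i=1$ then $a_i/\Delta_i\le3$, and polynomially small $\delta_i$ suffice.

### 4.3 Limits of the Moments Accountant

The exponential factor in condition (b) cannot be dropped. MTs with little data can help an MT with much data to use a stability-based mechanism.

**Theorem 4.** Let $d$ be sufficiently large, $U=n_1=d$, and $n_i=1$ for $i\ge2$. Let $\varphi_i(z)=\infty$ for $z>0$, $\mu>0$ and $D=C/\mu$, and take the loss of Theorem 3. Every protocol that is $\rho$-private with all $\rho_i=1$ has worst-case excess loss $\gtrsim C^2/(\mu d)$. For every $\delta\in(0,1)$, some $(1,\delta)$-LDP protocol has excess loss $\lesssim C^2\ln^4(d/\delta)/(\mu d^2)$.

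*Proof.* We have $I(C/\sqrt d)\le3d$, so Theorem 3 gives the first claim.

Under Assumption 1, all local means equal one vector $\theta$. Put $\Delta=2C/d$, $t=\Delta(1+\ln(d^2/\delta))$ and $r=At\ln d$, where $A$ is a large constant. We partition the ball of radius $C+t$ as in [20]. Draw independent uniform centers from the ball of radius $C+2r$, and assign each point to the first center within distance $r$. The $t$-ball around $\theta$ lies in a single cell with probability at least $((r-t)/(r+t))^d\ge e^{-4dt/r}$.

The server publishes $\lceil2e^{4dt/r}\ln d\rceil$ independent partitions. With probability at least $1-d^{-2}$, one of them has this property. Every MT can compute the first such index, using a default if none exists. The index has $O(d/(A\ln d)+\ln\ln d)$ bits. Each bit is sent by its own group of $O(\ln d)$ MTs with $i\ge2$, using randomized response with parameter 1. For large $A$ and $d$ there are enough MTs, and majority decoding fails with probability at most $d^{-2}$.

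MT 1 now applies propose-test-release [21] to the decoded partition. Let $g$ be the distance from its mean to the other cells, capped at $t$. It releases the center of its cell if $g/\Delta+\mathrm{Lap}(1)>1+\ln(1/\delta)$, and otherwise releases nothing. For adjacent datasets with means in the same cell, $g/\Delta$ changes by at most 1. For adjacent datasets with means in different cells, both release probabilities are at most $\delta$. The message is therefore $(1,\delta)$-private.

The server outputs the released center divided by $\mu$, or zero if there is none. A center is released with probability at least $1-3d^{-2}$, and it is within $r$ of $\theta$. The excess loss is at most $(r^2+3C^2/d^2)/(2\mu)$. ∎

### 4.4 Complexity Analysis

Each upload is one vector in $\mathbb R^d$, and the designs are computed before training from public parameters. An MT that truncates has to solve a local convex problem for each query, which we assume it does exactly. The absolute constants are very large and have not been optimized.

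Theorem 2 counts rounds with full participation. Under the $K$-out-of-$U$ random scheduling of [1], the server can keep each query open until every MT has been scheduled, with each MT answering only once. This changes neither the privacy cost nor the law of $\hat w$. A query is still open after $j$ rounds with probability at most $Ue^{-jK/U}$, so it takes at most $1+(U/K)(1+\ln U)$ rounds on average. Partial participation thus costs rounds but adds no error floor.

## 5 Explicit Rates

### 5.1 Unequal Budgets Under the Mean-Square Condition

**Corollary 1.** Let $\varphi_i(z)=p_iz^2/\zeta^2$ on $[0,2C]$, and define

$$v_i=\frac{dC^2}{n_i^2\rho_i},\qquad\Gamma=\Big(\sum_i\frac1{\zeta^2/p_i+v_i}\Big)^{-1}-\zeta^2.$$

Then $\Psi(c_1)\lesssim h(\min\{R,\sqrt\Gamma\})$, which is at most $\Gamma/\mu$ if $\mu>0$. The order $h(\min\{R,\sqrt\Gamma\})$ is that of $\mathcal E^*$ if $d\ge2$, $\rho_i\le1$, $\sum_ip_i\Delta_i^2\le\zeta^2$ and $\min\{\zeta^4/\Gamma,\max_iv_i\}\le C^2$.

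*Proof.* Let $\lambda_i=(\Gamma+\zeta^2)/(\zeta^2/p_i+v_i)$ and $\chi^2=\sum_i(\lambda_i-p_i)^2/p_i$. Then $\sum_i\lambda_i=1$ and $\Gamma=\zeta^2\chi^2+\sum_i\lambda_i^2v_i$.

By Jensen's inequality, every feasible point of (2) has $\sum_ip_i(a_i-r)^2\le\zeta^2$. Hence $\sum_i\lambda_ia_i\ge r-\zeta\chi\ge r-\sqrt\Gamma$. The Cauchy–Schwarz inequality gives $I(r)\ge d(r-\sqrt\Gamma)_+^2/\Gamma$, and the upper bound follows.

For the converse, take $r=\min\{R,\sqrt\Gamma/2\}$ and

$$a_i=\frac{rv_i\lambda_i}\Gamma=r-\frac{r\zeta^2}\Gamma\Big(\frac{\lambda_i}{p_i}-1\Big),\qquad q_i=\min\{1,a_i/\Delta_i\}.$$

We have $a_i\le\min\{\sqrt{v_i}/2,\ r+\zeta^2/(2\sqrt\Gamma)\}\le r+C$, so all penalties are finite. Moreover, $\sum_ip_ia_i=r$ and

$$\zeta^2\sum_i\Phi_i^r\le\sum_ip_i(a_i-r)^2+\tfrac14\sum_ip_i\Delta_i^2\le\zeta^2/2.$$

Thus $I(r)\le2d\sum_ia_i^2/v_i\le d/2$, and Theorem 3 applies. ∎

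The weights $\lambda$ minimize $\zeta^2\chi^2+\sum_i\lambda_i^2v_i$. Hence $\Gamma\le\sum_ip_i^2v_i$, the noise level of unbiased aggregation, and the gap can be arbitrarily large. Suppose that $p_i=1/U$, that a fraction $\beta\le1/2$ of the MTs have vanishing budgets, and that the others have $v_i=v$. Then (1) diverges, whereas $\Gamma\le2\beta\zeta^2+2v/U$.

### 5.2 Equal MTs Under Moment Conditions

**Corollary 2.** Let $d\ge2$, $\mu>0$, $D=C/\mu$, $p_i=1/U$, $\Delta_i=\Delta$ and $\rho_i=\rho\le1$. Let the divergence condition be $\frac1U\sum_i\|\nabla F_i-\nabla F\|^s\le\zeta^s$ with $s\ge2$, and put $Q=U\rho/d$. Then

$$
\mu\,\mathcal E^*\asymp\begin{cases}\min\{C^2,\ \Delta^2/Q\},&Q\le1,\\[2pt]\min\{\Delta^2/Q,\ \zeta^2/Q^{1-1/s}\}+\Delta^2e^{-\Theta(Q)},&Q\ge1.\end{cases}
$$

*Proof.* By symmetry and convexity, we may take $a_i=r$ and $q_i=q$ in (2). Let $s'=s/(s-1)\in(1,2]$. A feasible $q\le1/2$ satisfies $q\ge(r/2\zeta)^{s'}$. For $r\le C$, the value $q=\min\{1,\max\{(2r/\zeta)^{s'},r/\Delta\}\}$ is feasible. Hence

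$$I(r)/d\asymp Q\big(\min\{1,r/\zeta\}^{2s'}+r^2/\Delta^2\big).$$

For $Q\le1$ the first term contributes $O(1)$, which gives the first case. For $Q\ge1$, maximizing (5) separately over $r\le\zeta$ and $r>\zeta$ gives the upper bound. The choices $r^2=\min\{\Delta^2/Q,\zeta^2Q^{-1/s'}\}$ and $r=\Delta$ give the lower bound. ∎

The rate of [2] corresponds to $\Delta^2/(\mu Q)$. Similarity among equal MTs cannot improve it while the total budget $U\rho$ is below $d$. Above this threshold and for small $\zeta$, a mean-square bound yields $\zeta^2/(\mu\sqrt Q)$, down to an exponentially small floor.

## 6 Conclusion

We have determined the optimal training loss of private FL under the assumptions of [1], and under any separable convex constraint on the gradient divergences. For the moments accountant, the result is sharp up to constant factors in the loss and in the budgets. Theorem 4 shows that general $(\epsilon_i,\delta_i)$-LDP has a different answer in some regimes, and we have not determined that answer. We also make no claim that the number of rounds is optimal.

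## Appendix A: Proof of Lemma 1

Let $(a^*,q^*)$ attain $I=I(r)$, and put $y_i=r\rho_ia_i^*/(I\Delta_i^2)$ and $z_i=r\rho_iq_i^*/I$. Then

$$\sum_i(y_i^2\Delta_i^2+z_i^2)/\rho_i=r^2/I.\tag{6}$$

By first-order optimality, the minimum of $\sum_i(y_ia_i+z_iq_i)$ over the feasible set of (2) equals $r$.

**Multipliers.** Take $a_i=r$, with $q_i=1$ if $\varphi_i(r)=\infty$ and $q_i$ slightly below 1 otherwise. This point lies in the relative interior of $\prod_i\operatorname{dom}\Phi_i^r$ and has $\sum_i\Phi_i^r<1$. Hence Lagrange multipliers $\alpha\in\mathbb R$ and $\beta\ge0$ exist [22, Theorem 28.2]. With $\nu_i=\alpha p_i$, the numbers

$$g_i=\inf_{(a,q)\in\operatorname{dom}\Phi_i^r}\{y_ia+z_iq-\nu_i(a-r)+\beta\Phi_i^r(a,q)\}$$

satisfy $\sum_ig_i\ge r+\beta$. Evaluating at $(r+b,1)$ and at $(0,0)$ gives

$$g_i+(\nu_i-y_i)b\le y_ir+z_i+\beta\varphi_i(b)\quad\text{if }b\ge0,\ \varphi_i(b)<\infty,\tag{7}$$

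$$g_i\le\nu_ir+\beta\varphi_i(r)\quad\text{if }\varphi_i(r)<\infty.\tag{8}$$

If $\alpha<0$, both inequalities remain true with $\nu_i=0$ and the same $g_i$, since (7) then follows from its case $b=0$. We may therefore assume $\alpha\ge0$.

**Weights.** Define

$$\lambda_i=\max\big\{g_i/r,\ \min\{\nu_i,\ y_i+z_i/r\}\big\},\qquad e_i=\lambda_ir-g_i\ge0,\qquad\Lambda=\sum_i\lambda_i.$$

By (7) with $b=0$, we have $0\le\lambda_i\le y_i+z_i/r$. Also $\beta+\sum_ie_i\le(\Lambda-1)r$, so $\Lambda\ge1$.

Let $\varphi_i(b)<\infty$. If $\lambda_i>\nu_i$, then $\lambda_i=g_i/r$, and (8) together with convexity gives

$$(\lambda_i-\nu_i)b\le\beta\varphi_i(b)\qquad\text{for }b\ge r.\tag{9}$$

Inequality (9) is trivial if $\lambda_i\le\nu_i$. For $b<r$, we have $(\lambda_i-\nu_i)b\le\lambda_ir$. If $\lambda_i<\nu_i$, then $\lambda_i=y_i+z_i/r$, and (7) gives $(\nu_i-\lambda_i)b\le e_i+\beta\varphi_i(b)$. For an admissible vector, these bounds sum to

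$$\sum_i|\lambda_i-\nu_i|b_i\le\Lambda r+\sum_ie_i+\beta\le2\Lambda r.$$

**Thresholds.** If $\lambda_i\le2y_i$, put $\tau_i=\infty$. Otherwise put $\tau_i=4z_i/\lambda_i$, which exceeds $2r$ because $\lambda_i\le y_i+z_i/r$. For $b>\tau_i$ with $\varphi_i(b)<\infty$, adding (7) and (9) yields

$$\lambda_ib/4\le(\lambda_i-y_i)b-z_i\le2\beta\varphi_i(b)+y_ir-g_i\le2\beta\varphi_i(b)+e_i.$$

Hence $\sum_i\lambda_ib_i\mathbf 1\{b_i>\tau_i\}\le8\Lambda r$ for admissible vectors. The design $(\lambda/\Lambda,\tau)$ thus has $B\le2r+32r$. Finally, $\lambda_iS_i\le\max\{2y_i\Delta_i,8z_i\}$, so (6) and $\Lambda\ge1$ give the variance bound. ∎

## Appendix B: Proof of Lemma 2

The sets $\mathcal T_k=\{i:\varphi_i(u_k)\ge\rho_i/M\}$ increase with $k$. Call level $k$ *crowded* if $\sum_{i\in\mathcal T_k}\rho_i\ge M(k+1)$. We reserve half of each budget for the crowded levels and half for the others.

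**Crowded levels.** Process these in increasing order. At level $k$, draw budgets $\rho_i^k$ of total $M/2$ from the reserved halves of the MTs in $\mathcal T_k$. This is possible because earlier levels have used at most $kM/2$.

Put $\lambda_i=2\rho_i^k/M$ and $\tau_i=u_k$. Then $V(\rho^k)=8u_k^2/M$. Since $\lambda_i\le\varphi_i(u_k)$, convexity gives $\lambda_ib\le u_k\varphi_i(b)$ for $b>u_k$. The choice $\alpha=0$ now shows that $B\le u_k+5u_k$.

**Other levels.** We claim that a level that is not crowded satisfies

$$I(u_k)\ge2^{k/2}M/13.\tag{10}$$

This is clear for $k=0$. For $k\ge1$, put $j=\lfloor k/2\rfloor$, $r=u_k$ and $\sigma=u_j/u_k\le1/2$. It suffices to rule out $I(r)\le M/(13\sigma)$.

Let $(a,q)$ attain $I(r)$, and write $\Phi_i=\Phi_i^r(a_i,q_i)$. At radius $\sigma r$, consider the point

$$(\sigma a_i,\ q_i)\ \text{ for }i\in\mathcal T_k,\qquad(\sigma a_i,\ 2\sigma q_i)\ \text{ for }i\notin\mathcal T_k.$$

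In the first case the penalty is at most $\sigma\Phi_i$. In the second case it is at most $\sigma\Phi_i+2\sigma\varphi_i(r)$, by convexity and the inequality $|A/2-\sigma r|\le\frac12|A-r|+\frac12r$ with $A=a_i/q_i$.

For $i\notin\mathcal T_k$, we have $\varphi_i(r)\le2\Phi_i$ if $q_i\le1/2$, and $\varphi_i(r)\le4\rho_iq_i^2/M$ otherwise. Since $I(r)\ge M$, the total penalty is at most

$$\sigma\big(5+8I(r)/M\big)\le13\sigma I(r)/M\le1.$$

The point is therefore feasible, and

$$I(u_j)\le\sum_{i\in\mathcal T_k}\rho_i+4\sigma^2I(r)<M(k+2)\le4M(j+1).$$

This contradicts the hypothesis and proves (10).

At such a level, use the design of Lemma 1 with $\rho_i^k=2^{-k/2}\rho_i/7$. These budgets sum to less than $\rho_i/2$. By (10), $V(\rho^k)\le7\cdot64\cdot13\,u_k^2/M\le2^{13}u_k^2/M$. ∎

## Appendix C: Proof of Theorem 2

**Step 1: The allocation exists.** We have $x^2h(r)\le h(xr)\le xh(r)$ for $x\in[0,1]$. Hence $h(u_0/2)\le\Psi(c_1)$.

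Since $\|\nabla F(w^0)\|\le R$, convexity and the PL condition give $F(w^0)-F^*\le h(R)$. If $u_0>R$, this is at most $4\Psi(c_1)$ and we are done. Assume from now on that $u_0\le R$.

By the definition of $u_0$, we have $I(r)\ge(d/c_1)\ln(2r/u_0)$ for $r\le R$. To cover $C<r\le LD$, let $(a,q)$ attain $I(r)$ and put $\sigma=C/r$. The point $(\sigma a,q)$ is feasible at radius $C$, so $I(C)\le I(r)$. If $r\ge4C$, then $q_i=1$ and $a_i\ge r/2$, so $q_i\le2\sigma a_i/\Delta_i$ and $I(C)\le5\sigma^2I(r)$. In all cases, $I(r)\ge(r/C)^2I(C)/16$.

Since $x^2A\ge A+\ln x$ for $x\ge1$ and $A\ge\ln2$, we conclude that

$$I(u_k)\ge\frac{d\ln2}{16c_1}(k+1)=4M(k+1)\qquad\text{whenever }u_k\le LD.$$

**Step 2: One stage.** Fix a stage, condition on the past, and drop the indices $t$ and $k$. The function $G=\sum_i\lambda_iG_i$ is convex and $L$-smooth.

Let $\|\nabla F(x)\|\le r$, and put $b_i=\|\nabla F_i(x)-\nabla F(x)\|$ and $\tau_i'=\tau_ir/u\ge\max\{\tau_i,r\}$. If $b_i\le\tau_i'$, Lemma 3 gives $\nabla G_i(x)=\nabla F_i(x)$. Otherwise these gradients differ by at most $2\tau_i'+b_i+r\le4b_i$. Since $\sum_ip_i(\nabla F_i-\nabla F)=0$, we obtain

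$$\|\nabla G(x)-\nabla F(x)\|\le B\le\gamma r\qquad\text{whenever }\|\nabla F(x)\|\le r.\tag{11}$$

Let $\hat v$ minimize $\Theta$ over the ball. By (4) and Lemma 2, the aggregated noise has second moment at most $2^{15}Nr^2/M_0$. Then (3) with $L'=2L$ and strong convexity give $\mathbb E\|v-\hat v\|^2\le2^{17}c_0s^2/M_0$. Call the stage *successful* if $\|v-\hat v\|\le\gamma s$. By Markov's inequality, it fails with probability at most $2^{-54}$.

Let $v^\circ$ be the unconstrained minimizer of $F+\frac m2\|\cdot-w\|^2$, so that $\nabla F(v^\circ)=m(w-v^\circ)$. We prove two facts.

*(i) If $\|v^\circ-w\|\le s$, then $\|\hat v-v^\circ\|\le\gamma s$.* Here $v^\circ$ is feasible, and (11) gives $\|\nabla\Theta(v^\circ)\|\le\gamma r$. The claim follows from $m\|v^\circ-\hat v\|^2\le\langle\nabla\Theta(v^\circ),v^\circ-\hat v\rangle$.

*(ii) If $\|v^\circ-w\|>s$, then $\|\hat v-w\|>s/2$.* Decrease the proximal parameter from $m$ to zero. The norm of $\nabla F$ at the proximal point varies continuously from a value above $r$ to zero. Hence some point $x$ has $\ell:=\|x-w\|>s$ and $\nabla F(x)=r(w-x)/\ell$.

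Suppose that $\ell':=\|\hat v-w\|\le s/2$. Then $\nabla G(\hat v)=m(w-\hat v)$. Monotonicity of $\nabla G$, the Cauchy–Schwarz inequality and (11) give

$$0\le\langle\nabla G(\hat v)-\nabla G(x),\hat v-x\rangle\le-(r-m\ell')(\ell-\ell')+\gamma r(\ell+\ell')\le-\tfrac14r\ell+\tfrac32\gamma r\ell,$$

which is a contradiction.

**Step 3: The radius tracks the error.** Put $\beta_t=0$ for $t\le t_1$ and $\beta_t=r_{t-1}$ for $t>t_1$. For $t\ge t_1$ we have $r_{t+1}\ge4r_t$. Thus $\beta_t$ is nondecreasing and $\beta_t\le r_t/4$. Define

$$\mathcal Z_t=\{z:\|\nabla F(z)\|\le\beta_t\},\qquad x_t=\operatorname{dist}(w_t,\mathcal Z_t),\qquad P_t=\max\{s_t,\ (2^8x_t)^2/s_t\}.$$

Then $P_t\ge2^8x_t$ and $P_0=\bar s_0$. There are three cases.

*Success and acceptance.* Here $\|\hat v-w_t\|\le s_t/2$. By (ii) and (i), $\|\nabla F(v^\circ)\|\le r_t$ and $\|v_t-v^\circ\|\le2^{-14}s_t$. If $t\ge t_1$, then $v^\circ\in\mathcal Z_{t+1}$. If $t<t_1$, then $v^\circ$ is within $r_t/\mu=2^{-14}s_t$ of a minimizer. In both cases $2^8x_{t+1}\le s_t/32\le s_{t+1}$. Hence $P_{t+1}=s_{t+1}\le\max\{P_t/32,\bar s_{t+1}\}$.

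*Success and rejection.* The map $w\mapsto w-v^\circ(w)$ is nonexpansive and has norm at most $\|\nabla F(w)\|/m_t$. Hence $\|v^\circ-w_t\|\le x_t+s_t/4$. If $x_t\le s_t/8$, then (i) would force acceptance. So $x_t>s_t/8$ and $P_t\ge2^{10}s_t$. Since $x_{t+1}\le x_t$, we get $P_{t+1}\le P_t/32$.

*Failure.* We always have $x_{t+1}\le x_t+s_t$ and $s_t/32\le s_{t+1}\le32s_t$. Hence $P_{t+1}\le32\cdot257^2P_t\le2^{22}P_t$.

Together these give $\mathbb EP_{t+1}^2\le2^{-9}\mathbb EP_t^2+\bar s_{t+1}^2$. By induction,

$$\mathbb EP_t^2\le2\bar s_t^2.\tag{12}$$

**Step 4: The loss.** Let $E_t=F^{[\beta_t]}(w_t)$, so that $E_{t_1}=F^*$. Let $z_t$ be a point of $\mathcal Z_t$ nearest to $w_t$. Lemma 3 gives $F(z_t)\le E_t+\beta_tx_t$. For $t_1\le t<t_2$, it follows that

$$E_{t+1}\le F(z_t)+r_t(x_t+s_t)\le E_t+2m_tP_t^2.$$

At $t=t_2$, smoothness and $m_t\ge L$ give

$$F(w_t)\le E_t+2\beta_tx_t+\tfrac L2x_t^2\le E_t+2m_tP_t^2.$$

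From $t_1$ on, the product $m_t\bar s_t^2$ halves at every stage. By (12),

$$\mathbb EF(\hat w)-F^*\le4\sum_{t\ge t_1}m_t\bar s_t^2=8\hat r\bar s_{t_1}\le2^{17}h(\hat r),$$

where we used $\bar s_{t_1}\le\min\{2^8D,2^{14}\hat r/\mu\}$. The definition of $\hat r$, together with $h(u_0/2)\le\Psi(c_1)$ and $h(r)\le rD$, gives the stated bound.

**Step 5: The rounds.** Stages before $t_1$ occur only if $\hat r\le\mu D$. They use $O(\sqrt{L/\mu}\,(1+\ln(\mu D/\hat r)))$ rounds. The later stages form a geometric series and use $O(\sqrt{\min\{LD/\hat r,L/\mu\}})$ rounds. For an absolute constant $c_2$ and every value of $\hat r$, the total is therefore at most

$$c_2\sqrt{L/\mu}\,\ln\big(1+\sqrt{\mu D/\hat r}\big).$$

For $\mu=0$ this expression is read as $c_2\sqrt{LD/\hat r}$, which is at most $T$. For $\mu>0$, put $x=T\sqrt{\mu/L}/c_2$. Then $\sqrt{\mu D/\hat r}\le xe^{x/2}\le e^x-1$, so the total is again at most $T$. ∎

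## Appendix D: Proof of Theorem 3

Write $I=I(r)$ and $\Phi_i=\Phi_i^r(a_i,q_i)$. Note that $\mu\le m\le L$ and $r^2/m=h(r)$.

**Step 1: Random datasets.** Put $\hat q_i=\max\{q_i,a_i/\Delta_i\}$, so that $\sum_i\rho_i\hat q_i^2\le I$. Call MT $i$ *masked* if $\hat q_i<1/2$, and *plain* otherwise. Let $\mathcal M$ be the set of masked MTs, and let $\omega=\sum_{i\in\mathcal M}p_ia_i$.

For $i\in\mathcal M$ with $a_i>0$, define

$$\pi_i=\min\big\{1,\max\{\hat q_i,\ 16p_ia_i/\omega\}\big\},\qquad\xi_i=H_ia_i/\pi_i,$$

with independent masks $H_i\sim\mathrm{Bernoulli}(\pi_i)$. If $a_i=0$, put $\pi_i=H_i=\xi_i=0$. Then $\xi_i\le\Delta_i$. Since $\rho_i\le1$ and $\min\{1,x\}^2\le x$,

$$\sum_{i\in\mathcal M}\rho_i\pi_i^2\le\sum_{i\in\mathcal M}\rho_i\hat q_i^2+16.\tag{13}$$

By convexity, $\Phi_i^r(a_i,\cdot)$ is nonincreasing. Hence $X=\sum_{i\in\mathcal M}\varphi_i(|\xi_i-r|)$ has mean at most 1. Let $Y=\sum_{i\in\mathcal M}p_i\xi_i/\omega$, or $Y=1$ if $\omega=0$. Then $\mathbb EY=1$ and

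$$\operatorname{Var}Y\le\sum_{i:\,0<\pi_i<1}\frac{p_i^2a_i^2}{\pi_i\omega^2}\le\frac1{16}.$$

The event $\mathcal G=\{|Y-1|\le1/2,\ X\le16\}$ therefore has probability at least $11/16$.

Put $t_i=\xi_i/20$ for masked MTs and $t_i=a_i\min\{Y,3/2\}/20$ for plain MTs. Since $a_i\le r+2C\le3C$, we have $t_i\le C$. Let $\theta$ be uniform on the unit sphere and independent of the masks. MT $i$ receives $k_i=\lceil t_i/\Delta_i\rceil\le n_i$ copies of $(n_it_i/k_i)\theta$, and its remaining records are zero. Its mean is $t_i\theta$. We have $k_i\le1$ for masked MTs, $k_i\le2\hat q_i$ for plain MTs, and $k_i\le1+a_i/\Delta_i$ for all MTs.

On $\mathcal G$, the average $\bar t=\sum_ip_it_i$ equals $rY/20$. For a plain MT, Jensen's inequality gives $\varphi_i(|t_i-\bar t|)\le\frac3{40}\Phi_i$. For a masked MT, we use $|t_i-\bar t|\le\frac1{20}|\xi_i-r|+\frac1{40}r$ and $\varphi_i(r)\le2\Phi_i$ to get

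$$\varphi_i(|t_i-\bar t|)\le\tfrac1{20}\big(\varphi_i(|\xi_i-r|)+\Phi_i\big).$$

The penalties sum to at most $(16+3/2)/20<1$. The minimizer $\bar t\theta/m$ has norm at most $D$. Thus Assumption 1 holds on $\mathcal G$.

**Step 2: Change of measure.** The density of an interactive transcript factors as $\kappa_0(z)\prod_i\kappa_i(z,\mathcal D_i)$, by grouping the conditional densities of the messages according to their sender (see, e.g., [23]).

Let $\mathcal D_i^0$ be the all-zero dataset. Let $\mathcal D_i^1$ be the actual dataset of a plain MT, or the dataset that a masked MT would hold if $H_i=1$. From now on, $k_i$ refers to $\mathcal D_i^1$. Define

$$\ell_i=\frac{\kappa_i(Z,\mathcal D_i^1)}{\kappa_i(Z,\mathcal D_i^0)},\qquad\Lambda=\sum_{i\notin\mathcal M}\ln\ell_i+\sum_{i\in\mathcal M}\ln(1-\pi_i+\pi_i\ell_i).$$

Let $\mathcal O$ be an event on which all $\ell_i$ lie in $(0,\infty)$. On $\mathcal O$, the conditional transcript density multiplied by $e^{-\Lambda}$ equals the all-zero density multiplied by

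$$\prod_{i\in\mathcal M}\frac{\ell_i^{H_i}}{1-\pi_i+\pi_i\ell_i}.$$

For masked MTs, $\ell_i$ depends only on $(\theta,z)$, so this product has mean one over the masks. Consequently, for every function $g(\theta,z)$,

$$\mathbb E[\mathbf 1_{\mathcal O}e^{g-\Lambda}]\le\mathbb E_0e^g.\tag{14}$$

Under $\mathbb E_0$ all datasets are zero, and $Z$ is independent of $\theta$.

**Step 3: The information bound.** We choose $\mathcal O$ so that

$$\Pr(\mathcal O)\ge15/16,\qquad\mathbb E[\Lambda\mathbf 1_{\mathcal O}]\le J:=41I+657.\tag{15}$$

Condition on $\theta$ and all masks. Let $P^1$ and $P^0$ be the transcript laws when MT $i$ holds $\mathcal D_i^1$ and $\mathcal D_i^0$, with all other datasets kept at their actual values. Their likelihood ratio is $\ell_i$. MTs with $k_i=0$ contribute nothing.

*Case (a).* The two laws are mutually absolutely continuous, so we may take $\mathcal O$ of probability one. For a plain MT, group privacy gives $\mathbb E\ln\ell_i=\mathrm{KL}(P^1\|P^0)\le4\rho_i\hat q_i^2$.

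For a masked MT, the conditional mean of $\ell_i$ is 1 if $H_i=0$, and at most $e^{2\rho_i}$ if $H_i=1$. Averaging over the masks,

$$\mathbb E\ln(1-\pi_i+\pi_i\ell_i)\le\pi_i\mathbb E(\ell_i-1)\le\pi_i^2(e^{2\rho_i}-1)\le7\rho_i\pi_i^2.$$

Together with (13), this proves (15).

*Case (b).* By group privacy, $P^1$ and $P^0$ are $(k_i\epsilon_i,\delta_i')$-indistinguishable with $\delta_i'=k_ie^{k_i\epsilon_i}\delta_i$. For $W=\{\ell_i>e^{2k_i\epsilon_i}\}$, we have $P^1(W)\le e^{-k_i\epsilon_i}P^1(W)+\delta_i'$. Hence $P^0(W)\le P^1(W)\le2\delta_i'/\epsilon_i$. The lower tail is symmetric.

Under either law, the event $\mathcal O_i=\{|\ln\ell_i|\le2k_i\epsilon_i\}$ thus fails with probability at most $4\delta_i'/\epsilon_i\le\eta_i:=n_i/(16n_{\rm tot}^2)$. Put $\mathcal O=\bigcap_i\mathcal O_i$, so that $\Pr(\mathcal O^c)\le1/(16n_{\rm tot})$.

Let $\tilde\ell_i$ equal $\ell_i$ on $\mathcal O_i$ and 1 elsewhere, and define $\tilde\Lambda$ accordingly. For a plain MT, the inequality $\ell\ln\ell\le\ell-1+(\ell+1)\ln^2\ell$ gives

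$$\mathbb E\ln\tilde\ell_i\le\eta_i+8k_i^2\epsilon_i^2\le\eta_i+32\rho_i\hat q_i^2.$$

For a masked MT, the conditional mean of $\tilde\ell_i-1$ is at most $\eta_i$ if $H_i=0$. If $H_i=1$, it is at most $\eta_i+(e^{2\epsilon_i}-1)^2\le\eta_i+41\rho_i$. This MT therefore contributes at most $\eta_i+41\rho_i\pi_i^2$ to $\mathbb E\tilde\Lambda$.

Since $|\tilde\Lambda|\le2n_{\rm tot}$, we have $\mathbb E[\Lambda\mathbf 1_{\mathcal O}]\le\mathbb E\tilde\Lambda+1/8$. Together with (13), this proves (15).

**Step 4: Estimation error.** Let $\hat\theta=\hat w/\|\hat w\|$, or a fixed unit vector if $\hat w=0$. Define $\tau$ by $\tau^{d-1}=e^{-2(J+1)}$, and let $A=\{\|\hat\theta-\theta\|\le\tau\}$.

A spherical cap of Euclidean radius $\tau$ has normalized measure at most $\tau^{d-1}$, by monotonicity of surface area for convex bodies. Hence $g=2(J+1)\mathbf 1_A$ satisfies $\mathbb E_0e^g\le2$. Jensen's inequality conditional on $\mathcal O$, together with (14) and (15), gives

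$$2(J+1)\Pr(A\cap\mathcal O)\le J+\Pr(\mathcal O)\ln\frac2{\Pr(\mathcal O)}\le J+1.$$

Therefore $\Pr(\mathcal G\setminus A)\ge\frac{11}{16}-\frac12-\frac1{16}=\frac18$. On this event $\bar t\ge r/40$, and

$$F(\hat w)-F^*=\frac{\|m\hat w-\bar t\theta\|^2}{2m}\ge\frac{\bar t^{\,2}\|\hat\theta-\theta\|^2}{8m}\gtrsim h(r)\,\tau^2.$$

Since $d\ge2$, we have $\tau^2\ge e^{-8(J+1)/d}\gtrsim e^{-328I/d}$. The expected excess loss conditional on $\mathcal G$ thus obeys the claimed bound. The event $\mathcal G$ depends only on the masks, so the bound holds for some fixed datasets that satisfy Assumption 1. ∎
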